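\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp dependence on the viscosity for a viscous Eikonal equation from cardiac electrophysiology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kunisch and Trautmann proved that a viscous Eikonal model of cardiac activation is well posed in $W^{2,6}$ when the viscosity $\eps$ is large. We treat all $\eps>0$ and determine the exact order of the $W^{2,p}$ norm of the solution as $\eps\to0$, in every dimension and for $2\le p<\infty$. The order is $\eps^{-1+1/p}$ if every activation site fires before the wave from another site reaches it, and $\eps^{-2+1/p}$ if some site fires afterwards. The conduction tensor is only Lipschitz and the domain need not satisfy any convexity condition. We also show that the solution depends differentiably on the activation instants without smoothing the Eikonal term, and that the instants depend on the boundary observation in a globally Lipschitz way.
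\end{abstract}

\section{Introduction}

The time $T$ at which an excitation wave reaches a point of the heart muscle $\Omega$ can be modelled by
\begin{equation}\label{state}
\left\{\begin{aligned}
-\eps\div(M\nabla T)+\sqrt{\beta+M\nabla T\cdot\nabla T}&=1&&\text{in }\Omega,\\
T&=u_i&&\text{on }\Gamma_i,\quad i=1,\dots,n,\\
M\nabla T\cdot\nu&=0&&\text{on }\Gamma_N.
\end{aligned}\right.
\end{equation}
The wave starts from the surfaces $\Gamma_i$ at the instants $u_i$ and is observed on the epicardium $\Gamma_N$. The model proper has $\beta=0$, and $\beta\in(0,1]$ is a regularization. Kunisch and Trautmann \cite{KT} recover $u$ from data $z$ by minimizing
\[
J(u)=\frac12\int_{\Gamma_N}(T(u)-z)^2\,ds .
\]
The location of the sites is studied in \cite{KNPT}. The analysis in \cite{KT} rests on its Theorem~1: in dimensions two and three, and for sufficiently large $\eps$, problem \eqref{state} has a unique solution, and $\|T\|_{W^{2,6}}\le c(\eps)(1+|u|)$ with an unspecified $c(\eps)$.

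Eikonal models come from a singular perturbation of the bidomain equations \cite{CGR}, so small $\eps$ is the case of interest. Existence for all $\eps$ follows from a classical use of the maximum principle, compare \cite{AC}. Our main contribution is the sharp size of the solution. For $n\ge2$ the best constant $c(\eps)$ is of order $\eps^{-11/6}$. For instants that are consistent with the speed of propagation, the $W^{2,6}$ norm is of order $\eps^{-5/6}$ and the $H^2$ norm is of order $\eps^{-1/2}$.

The usual way to such upper bounds is a one-sided estimate of the second derivatives that is uniform in $\eps$, see \cite{LT,CGM}. This relies on second order information on the data. For Neumann problems it has been carried out in convex domains, for time dependent equations, in \cite{Go}. Here $M$ is only Lipschitz, the boundary need not be convex, and for $\beta=0$ the Hamiltonian is neither smooth nor strictly convex. For first order equations, semiconcavity with a fractional modulus is known for rough coefficients \cite{Si,CC} and for Neumann conditions \cite{MN}, where the exponent $3/2$ is shown to be optimal. We prove an estimate of this type uniformly in the viscosity. It does not bound the second derivatives, and we close the gap by a commutator argument.

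Section 2 contains the assumptions and Section 3 the main theorem with its proof. Sections 4 and 5 extend the linearized equation, the adjoint equation and the gradient formula of \cite{KT} to $\beta=0$, a case that is used in the computations of \cite{KT} but is not covered by its differentiability results. Section 6 concerns the stability of the inverse problem.

\section{Problem statement}

Let $U\subset\R^d$, $d\ge2$, be a bounded domain, and let $\omega_1,\dots,\omega_n$ be subdomains with disjoint closures contained in $U$. We assume that $\Omega=U\setminus\bigcup\bar\omega_i$ is connected and of class $C^{1,1}$. This standard condition provides the linear elliptic regularity that is postulated in \cite{KT}. We write $\Gamma_N=\partial U$, $\Gamma_i=\partial\omega_i$, $\Gamma=\bigcup\Gamma_i$, and $\nu$ for the outer normal of $\Omega$. The matrix $M\in W^{1,\infty}(\Omega)^{d\times d}$ is symmetric and uniformly positive definite. For $\beta\in[0,1]$ set
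\[
|q|_M^2=Mq\cdot q,\qquad H(x,q)=\sqrt{\beta+|q|^2_{M(x)}},\qquad \sigma=\sqrt{1-\beta}.
\]
Further, $\delta(x)=\dist(x,\Gamma)$, $\osc u=\max u_i-\min u_i$, and $V=\{v\in H^1(\Omega):v|_\Gamma=0\}$. Weak solutions lie in $H^1(\Omega)$ and are tested with $V$. The Eikonal residual of $T$ is
\[
f=H(\cdot,\nabla T)-1,
\]
so that the differential equation reads $f=\eps\div(M\nabla T)$.

Let $d_i(x)$ be the distance from $x$ to $\Gamma_i$ along curves in $\Omega$, for the Riemannian metric $M^{-1}$. It extends to a Lipschitz function on $\bar\Omega$ with $|\nabla d_i|_M\le1$. Put $d_{ij}=\min_{\Gamma_i}d_j=d_{ji}$.

\begin{definition}
The vector $u\in\R^n$ is \emph{causal} if $\beta<1$ and $|u_i-u_j|<\sigma d_{ij}$ for all $i\ne j$. It is \emph{acausal} if $|u_i-u_j|>\sigma d_{ij}$ for some $i\neq j$.
\end{definition}

For $\beta<1$, every $u$ outside finitely many hyperplanes is of one of these two types.

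\section{Well posedness of the viscous Eikonal equation}

\begin{theorem}\label{main}
Let $2\le p<\infty$.
\begin{enumerate}
\item[(a)] For all $\eps>0$, $\beta\in[0,1]$ and $u\in\R^n$, problem \eqref{state} has a unique weak solution. It satisfies $\min u_i\le T\le\max u_i+C$ and
\[
\|T\|_{W^{2,p}(\Omega)}\le C\big(|u|+\eps^{-1}+\eps^{-2+1/p}\osc u\big),
\]
where $C$ depends only on $\Omega$, $M$ and $p$.
\item[(b)] If $u$ is causal, then for $0<\eps\le\eps_0$ we have $\|\nabla T\|_{L^\infty(\Omega)}\le C$ and
\[
c\,\eps^{1/p}\le\|f\|_{L^p(\Omega)}\le C\eps^{1/p},\qquad
c\,\eps^{-1+1/p}\le\|T\|_{W^{2,p}(\Omega)}\le C\eps^{-1+1/p}.
\]
\item[(c)] If $u$ is acausal, then for $0<\eps\le\eps_0$
\[
c\,\eps^{-2+1/p}\le\|T\|_{W^{2,p}(\Omega)}\le C\eps^{-2+1/p}.
\]
\end{enumerate}
In (b) and (c) the positive constants $c,C,\eps_0$ depend only on $\Omega,M,p,\beta,u$.
\end{theorem}

For $u$ of neither type we claim only (a). The proof takes up the rest of this section. Constants denoted by $c$ and $C$ in this section never depend on $\eps$. By $\eta_\tau$ we denote a standard radial mollifier supported in $B_\tau$.

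\subsection{Existence and uniqueness}

We use the weak maximum principle: if $b\in L^\infty(\Omega)^d$, $w\in H^1(\Omega)$, $w\le0$ on $\Gamma$, and
\[
\int_\Omega M\nabla w\cdot\nabla v+(b\cdot\nabla w)v\,dx\le0\qquad\text{for all }0\le v\in V,
\]
then $w\le0$. For Dirichlet conditions on any bounded open set this is \cite[Theorem 8.1]{GT}. The proof given there applies to the mixed problem, because the Sobolev inequality holds on $V$.

\begin{lemma}\label{linear}
Let $\|b\|_{L^\infty}\le\Lambda$, $g\in L^p(\Omega)$ and $2\le p<\infty$. The problem
\[
-\div(M\nabla w)+b\cdot\nabla w=g,\qquad w|_{\Gamma_i}=u_i,\qquad M\nabla w\cdot\nu|_{\Gamma_N}=0
\]
has a unique weak solution, and $\|w\|_{W^{2,p}}\le C(\Omega,M,p,\Lambda)(|u|+\|g\|_{L^p})$.
\end{lemma}

\begin{proof}
For $b=0$ this is classical $L^p$ theory \cite[Section 2.4]{Gr}, since $\Gamma$ and $\Gamma_N$ are a positive distance apart. The drift is a compact perturbation and the maximum principle gives uniqueness, so the Fredholm alternative gives existence.

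If the bound were not uniform in $b$, there would be solutions $w_k$ with $\|w_k\|_{W^{2,p}}=1$, data tending to zero, $b_k\overset{*}{\rightharpoonup}b$ in $L^\infty$, and $w_k\to w$ in $W^{1,p}$. The limit solves the homogeneous problem, so $w=0$. The estimate for zero drift then gives $\|w_k\|_{W^{2,p}}\to0$, a contradiction.
\end{proof}

Let $H_q(x,q)=Mq/H(x,q)$, with the value $0$ where $H=0$. Then
\begin{equation}\label{secant}
H(x,q)-H(x,q')=b[q,q']\cdot(q-q'),\qquad b[q,q']=\int_0^1H_q(x,q'+t(q-q'))\,dt,
\end{equation}
and $|b[q,q']|\le\|M\|_\infty^{1/2}$. Hence sub- and supersolutions of \eqref{state} can be compared, and weak solutions are unique.

For $T\in W^{1,p}(\Omega)$, let $G(T)$ solve $-\eps\div(M\nabla w)=1-H(\cdot,\nabla T)$ with the boundary conditions of \eqref{state}. The map $G$ is continuous and compact on $W^{1,p}(\Omega)$. If $T=\lambda G(T)$ with $0\le\lambda\le1$, then $T=\lambda u_i$ on $\Gamma_i$ and
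\[
-\div(M\nabla T)+\lambda\eps^{-1}b[\nabla T,0]\cdot\nabla T=\lambda\eps^{-1}(1-\sqrt\beta).
\]
Lemma \ref{linear} bounds $T$ independently of $\lambda$. As in \cite{KT}, Schaefer's theorem gives a solution $T=S(u)$, which lies in $W^{2,p}(\Omega)$ for all finite $p$. By comparison,
\begin{equation}\label{order}
\min u_i\le S(u)\le\max u_i+S(0).
\end{equation}
For $\eps\ge1$ the drift is uniformly bounded, so Lemma \ref{linear} and \eqref{order} prove (a). In the rest of this section $\eps\le1$. By Lemma \ref{linear} with $b=0$,
\begin{equation}\label{CZ}
c\,\eps^{-1}\|f\|_{L^p}\le\|T\|_{W^{2,p}}\le C\big(|u|+\eps^{-1}\|f\|_{L^p}\big).
\end{equation}
The $W^{2,p}$ bounds thus reduce to estimates of $f$.

\subsection{Boundary charts and gradient bounds}

\begin{lemma}\label{chart}
Near each point of $\partial\Omega$ there are $C^{1,1}$ coordinates $y=(y',y_d)$ in which $\Omega$ is given by $y_d>0$ and $\tilde M=Dy\,M\,Dy^\top$ satisfies $\tilde Me_d=e_d$ on $\{y_d=0\}$.
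\end{lemma}

\begin{proof}
Flatten the boundary and call the transformed matrix $\hat M$. The field $a(y')=(\hat M_{dd}^{-1/2}\hat Me_d)(y',0)$ is Lipschitz. With a mollifier $\eta$ on $\R^{d-1}$, put
\[
\Psi(y',t)=(y',0)+t\int a(y'-tw)\eta(w)\,dw .
\]
After an integration by parts, the first derivatives of the last term have the form $\int a(y'-tw)k(w)\,dw$ with $k\in C_c^\infty$. Thus $\Psi\in C^{1,1}$. At $t=0$ the columns of $D\Psi$ are $e_1,\dots,e_{d-1},a$, and $a_d>0$. So $\Psi$ is a local diffeomorphism preserving the upper half space. At $t=0$ we get $D\Psi^{-1}\hat MD\Psi^{-\top}e_d=D\Psi^{-1}a=e_d$.
\end{proof}

We fix a finite atlas of such charts and drop the tilde. In each chart, and also in the original coordinates,
\begin{equation}\label{nondiv}
|\eps M:D^2T-f|\le C\eps|\nabla T|\quad\text{a.e.}
\end{equation}
In a chart we extend $M$ by $M(y',-y_d)=\mathsf RM(y',y_d)\mathsf R$, where $\mathsf R=\operatorname{diag}(1,\dots,1,-1)$. By Lemma \ref{chart} the extension is Lipschitz, and the condition on $\Gamma_N$ reads $\partial_dT=0$. The even extension of $T$ across $\Gamma_N$ therefore lies in $W^{2,p}$ and satisfies \eqref{nondiv}. In this way points of $\Gamma_N$ become interior points.

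Take a subordinate partition of unity $\chi_0,\chi_1,\dots$, where $\chi_0$ has compact support in $\Omega$, and put $\rho=\chi_0+\sum_{k\ge1}\chi_ky_d^{(k)}$. Then $\rho\in C^{1,1}(\bar\Omega)$ is comparable to $\dist(\cdot,\partial\Omega)$, and $\nabla\rho=-\nu/|\nu|_M$ on $\partial\Omega$. Hence
\begin{equation}\label{rho}
\big||\nabla\rho|_M-1\big|\le C\rho,\qquad|\div(M\nabla\rho)|\le C.
\end{equation}
Let $\mathcal C_i(r)$ be the part of $\{0<\rho<r\}$ near $\Gamma_i$. Fix $r_0\le1$ so small that the collars $\mathcal C_i(r_0)$ are separated from each other and from $\Gamma_N$, and that $\frac12\le|\nabla\rho|_M\le2$ on them.

\begin{lemma}\label{gradient}
Let $\Phi=\max_\Gamma(M\nabla T\cdot\nu)_+$. With constants depending only on $\Omega$ and $M$,
\[
|\nabla T(x)|\le C\big(1+\Phi e^{-c\delta(x)/\eps}\big),\qquad \Phi\le C\eps^{-1}\osc u .
\]
\end{lemma}

\begin{proof}
Fix $x_0\in\bar\Omega$. Let $\chi=e^{-\mu|x-x_0|/\eps}$, with $\mu$ so small that $\eps|\nabla\chi|_M\le\chi/2$. Multiplying the equation by $\chi$ and integrating by parts gives
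\[
\frac12\int_\Omega|\nabla T|_M\,\chi\,dx\le\int_\Omega\chi\,dx+\eps\Phi\int_\Gamma\chi\,ds\le C\eps^d\big(1+\Phi e^{-c\delta(x_0)/\eps}\big).
\]
On the other hand,
\[
|\nabla T(x_0)|\le C\Big(1+\eps^{-d}\int_{\Omega\cap B_\eps(x_0)}|\nabla T|\,dx\Big).
\]
Indeed, by \eqref{nondiv} the function $v(y)=\eps^{-1}T(x_0+\eps y)$ satisfies $|M:D^2v|\le C(1+|\nabla v|)$. This holds on a ball of fixed radius or, in a chart at $\Gamma$, on a half ball on whose flat side $v$ is constant. Subtract the mean value or this constant. Then apply Poincar\'e's inequality, the local maximum principle \cite[Theorems 9.20, 9.26]{GT}, and the local $W^{2,2d}$ estimate \cite[Theorems 9.11, 9.13]{GT}. This proves the first claim.

For the second, let $\phi(t)=(1-e^{-kt})/(1-e^{-kr_0})$ and $w=u_i-\phi(\rho/\eps)\osc u$ on $\mathcal C_i(\eps r_0)$. For a large fixed $k$,
\[
-\eps\div(M\nabla w)+H(\cdot,\nabla w)-1\le\eps^{-1}\phi'(\rho/\eps)\,(C-k/4)\osc u\le0 .
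\]
By \eqref{order}, $w\le T$ on the boundary of the collar, and hence inside. Since $w=T$ on $\Gamma_i$, we have $M\nabla T\cdot\nu\le M\nabla w\cdot\nu\le C\eps^{-1}\osc u$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Lemma \ref{gradient}, $S(0)$ is uniformly Lipschitz and hence uniformly bounded, so \eqref{order} gives the pointwise bounds. The lemma also gives $\|f\|_{L^p}\le C(1+\eps^{-1+1/p}\osc u)$. Now use \eqref{CZ}.
\end{proof}

\subsection{Behaviour near the activation sites}

For the rest of the proof of Theorem \ref{main}, $u$ and $\beta$ are fixed and constants may depend on them. The first assertion below is the familiar vanishing viscosity limit. The second is what we need at $\Gamma$.

\begin{lemma}\label{sites}
As $\eps\to0$, $T$ converges to $T_0=\min_j(u_j+\sigma d_j)$ locally uniformly in $\bar\Omega\setminus\Gamma$. If $u$ is causal, there is $r_1>0$ such that for small $\eps$
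\begin{equation}\label{flat}
|\nabla T|\le C\ \text{ in }\Omega,\qquad|T-u_i-\sigma\rho|\le C\rho(\rho+\eps)\ \text{ in }\mathcal C_i(r_1).
\end{equation}
\end{lemma}

\begin{proof}
1. Upper bound for the limit. By (a) and Lemma \ref{gradient} the solutions are precompact in $C(\bar\Omega\setminus\Gamma)$. Let $T_*$ be a limit point. For $0\le\chi\in C_c^\infty(\Omega)$ we have $\int\chi f\to0$. Weak lower semicontinuity gives $H(\cdot,\nabla T_*)\le1$, that is, $|\nabla T_*|_M\le\sigma$. For large $K$ and small $\eps$, comparison in $\mathcal C_j(r_0)$ gives $T\le u_j+K\rho$. The Lipschitz extension of $T_*$ is thus at most $u_j$ on $\Gamma_j$, and $T_*\le T_0$.

2. Lower bound for the limit. If $\sigma=0$, use \eqref{order}. Otherwise take $0<\sigma'<\sigma$ and $r>0$, and set
\[
\phi_0=\min_j\big(u_j+\sigma'(d_j-r)_+\big).
\]
Then $\phi_0\le u_i$ on $\{d_i<r\}$. If $u$ is causal, we can choose $\sigma'$ and $r$ with $|u_i-u_j|\le\sigma'(d_{ij}-2r)$ for $i\ne j$, and then $\phi_0=u_i$ on $\{d_i<r\}$.

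Mollify $\phi_0$ with $\eta_\tau$ in the interior and, after even reflection, in each boundary chart. Glue the pieces with the partition of unity. As $\tau\to0$, the resulting $\phi_\tau\in C^{1,1}(\bar\Omega)$ satisfies, uniformly,
\[
\phi_\tau\to\phi_0,\qquad|\nabla\phi_\tau|_M\le\sigma'+o(1),\qquad M\nabla\phi_\tau\cdot\nu=o(1)\ \text{ on }\Gamma_N.
\]
Fix $\kappa>0$ with $\kappa|\nabla\rho|_M\le(\sigma-\sigma')/2$. For small fixed $\tau$ and then small $\eps$, the function $\phi_\tau+\kappa\rho$ is a subsolution of \eqref{state}, including the boundary conditions. Hence $T\ge\phi_\tau+\kappa\rho$. Letting $\eps\to0$, $\tau\to0$, $r\to0$ and $\sigma'\to\sigma$ in this order gives $T_*\ge T_0$.

In the causal case we have also shown that, for small $\eps$,
\begin{equation}\label{hopf}
T\ge u_i+\kappa\rho\quad\text{in a fixed neighbourhood of }\Gamma_i .
\end{equation}
Thus $\Phi=0$, and Lemma \ref{gradient} bounds $\nabla T$.

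3. Second order barriers. Let $u$ be causal. We use
\begin{equation}\label{slope}
\big|\sqrt{\beta+t^2}-1\big|=\frac{|t^2-\sigma^2|}{1+\sqrt{\beta+t^2}}\ge\frac\sigma2|t-\sigma|\qquad(t\ge0).
\end{equation}
Put $w_\pm=u_i+\sigma\rho\pm K(\rho^2+A\eps\rho)$ and $\lambda=K(2\rho+A\eps)$, so that $\nabla w_\pm=(\sigma\pm\lambda)\nabla\rho$. If $K\ge1$ and $A\eps\le1$, then $|\div(M\nabla w_\pm)|\le C_0K$ in $\mathcal C_i(r_0)$, with $C_0$ independent of $A$ and $K$. Fix $A=4C_0/\sigma$. By \eqref{slope}, $w_+$ is a supersolution and $w_-$ is a subsolution wherever
\begin{equation}\label{gain}
\pm(|\nabla w_\pm|_M-\sigma)\ge KA\eps/2 .
\end{equation}
We take $K$ large and then $\eps$ small.

By \eqref{rho}, $|\nabla w_+|_M\ge\sigma-C\rho+\lambda/2$, which gives \eqref{gain} in $\mathcal C_i(r_0)$. By (a), $w_+\ge T$ on the boundary of this collar. Hence $T\le w_+$.

For $w_-$ take $r_1=(\sigma-\kappa)/K$. In $\mathcal C_i(r_1)$ we have $\lambda\le2\sigma-\kappa$, so
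\[
|\nabla w_-|_M\le\sigma-\min(\lambda,\kappa)+C\rho .
\]
This gives \eqref{gain}, since $\lambda-C\rho\ge KA\eps$ and $\kappa-C\rho\ge\kappa/2$. Where $\rho=r_1$ we have $w_-\le u_i+\kappa r_1\le T$ by \eqref{hopf}. Hence $T\ge w_-$ in $\mathcal C_i(r_1)$.
\end{proof}

\subsection{A local estimate for the residual}

The next proposition is the core of the proof. The numerical exponents are chosen for convenience. We fix $\gamma=9/20$.

\begin{proposition}\label{local}
Let $0<\eps\le\frac14$, $\beta\in[0,1]$ and $L\ge1$. Let $M$ be symmetric and $L$-Lipschitz on $B_5$, with $L^{-1}I\le M\le LI$. Suppose that $T\in W^{2,2d}(B_5)$ and $f=H(\cdot,\nabla T)-1$ satisfy
\begin{equation}\label{hyp}
|\nabla T|\le L,\qquad|\eps M:D^2T-f|\le L\eps .
\end{equation}
Then, with $C=C(d,L)$, for all $x,y\in B_2$ and every affine function $\ell$,
\begin{gather}
|\nabla T(x)-\nabla T(y)|\le C(\eps^{-1}|x-y|+\eps),\label{cont}\\
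T(y)\le T(x)+\nabla T(x)\cdot(y-x)+C|y-x|(|y-x|+\eps)^\gamma,\label{semi}\\
\int_{B_{1/4}}f^2\,dx\le C\eps\big(\|T-\ell\|_{L^\infty(B_2)}+\eps\big)^{1/100}.\label{energy}
\end{gather}
\end{proposition}

Step 2 below adapts the maximum principle approach to semiconcavity of Ishii and Lions \cite{IL}. We weight the equations at the two outer points differently, which compensates for the lack of strict convexity. Step 3 is in the spirit of the passage from one-sided bounds to fractional variation in \cite{BGJ}. Step 4 uses a quadratic commutator estimate of the kind introduced in \cite{CET} and applied to the Eikonal equation in \cite{DI}.

\begin{proof}
1. Reduction to smooth functions. Let $x_0\in\bar B_4$ and $v(y)=\eps^{-1}(T(x_0+\eps y)-T(x_0))$ for $y\in B_3$. With $M$ and $f$ evaluated at $x_0+\eps y$, we have $M:D^2v=f+g$, where $|g|\le L\eps$. So $v$ is bounded in $W^{2,2d}(B_2)$, and $\nabla v$ and $f$ are bounded in $C^{1/2}(\bar B_2)$.

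Write $v=v_1+v_2$, where $M:D^2v_2=g$ in $B_2$ and $v_2=0$ on $\partial B_2$. The $L^p$ and Schauder estimates \cite[Chapters 6 and 9]{GT} give $\|v_2\|_{W^{2,2d}(B_2)}\le C\eps$ and $|D^2v_1|\le C$ in $B_1$. For $\tau=\eps^2$ it follows that
\[
(|D^2v|*\eta_\tau)(0)\le C+C\eps\tau^{-1/2}\le C .
\]
Convolution with $\eta_\tau$ changes $\nabla v(0)$ and $f(0)$ by $O(\tau^{1/2})=O(\eps)$. By the last estimate, $M:D^2(v*\eta_\tau)$ and $(M:D^2v)*\eta_\tau$ differ at $0$ by $O(\tau)$.

Therefore $T*\eta_{\eps^3}$ is within $C\eps$ of $T$ in $C^1(\bar B_4)$, satisfies \eqref{hyp} there with a larger constant, and has Hessian bounded by $C/\eps$. This proves \eqref{cont}. It suffices to prove \eqref{semi} and \eqref{energy} for the mollified function. After enlarging $L$, we may thus assume that $T\in C^2(\bar B_4)$ satisfies \eqref{hyp} and
\begin{equation}\label{hess}
\eps|D^2T|\le L\quad\text{on }\bar B_4 .
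\end{equation}

2. Semiconcavity. For $|z|<3$ and $|\xi|\le1$ put
\begin{gather*}
\mathcal D(z,\xi)=T(z+\xi)+T(z-\xi)-2T(z),\\
s=|\xi|^{1/2}+\eps^{1/2},\qquad\zeta=1-|z|^2/9,\qquad Q=Ks/\zeta,\qquad\psi=Q|\xi| .
\end{gather*}
We claim that $\mathcal D\le\psi$ if $K=K(d,L)\ge4L$ is large enough.

We always have $\mathcal D\le\min(2L|\xi|,L|\xi|^2/\eps)$. At a point where $\mathcal D>\psi$ this gives
\[
\xi\ne0,\qquad Q\le2L,\qquad\eps Q\le L|\xi| .
\]
In particular $s\le\zeta/2$, so $|\xi|\le\frac14$ and $\zeta\ge2\eps^{1/2}$. If the claim fails, $\mathcal D-\psi$ therefore has a positive interior maximum at a point with $\xi\neq0$. We work at this point and set $E=Q^2/K$. Since $s/\zeta=Q/K\le1$, each of $s^2$, $Qs^2/\zeta$ and $Qs^4/\zeta^2$ is at most $E$. Differentiating $\psi$, we find
\begin{equation}\label{psi}
\begin{gathered}
|\nabla_\xi\psi|\ge Q,\qquad\eps|D_\xi^2\psi|\le C\eps Q/|\xi|\le C,\\
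|\xi|+\eps+|\nabla_z\psi|+\eps|D_z^2\psi|+\eps|D_zD_\xi\psi|\le CE,
\end{gathered}
\end{equation}
with $C$ independent of $K$.

Let $q^\pm$ and $X^\pm$ be the gradient and Hessian of $T$ at $z\pm\xi$, and let $q$ and $X$ be those at $z$. The first order conditions are
\[
q^+-q^-=\nabla_\xi\psi,\qquad q^++q^--2q=\nabla_z\psi .
\]
For $|\theta|\le1$, apply the second order condition in the directions $(a,\theta a)$ and sum over the columns $a$ of $M(z)^{1/2}$. By \eqref{psi},
\begin{equation}\label{second}
\eps M(z):\big[(1+\theta)^2X^++(1-\theta)^2X^--2X\big]\le C\theta^2+CE .
\end{equation}
Put $H^\pm=H(z,q^\pm)$ and $H^0=H(z,\frac12(q^++q^-))$. From \eqref{hyp}, \eqref{hess} and \eqref{psi},
\[
\eps M(z):X^\pm=H^\pm-1+O(E),\qquad\eps M(z):X=H^0-1+O(E).
\]
Let $G_1=H^+-H^-$ and $G_2=H^++H^--2H^0$. By convexity $G_2\ge0$. Now \eqref{second} gives
\[
G_2+2\theta G_1\le C_1\theta^2+CE,
\]
where $C_1=C_1(d,L)$ can be taken larger than $|G_1|$. The choice $\theta=G_1/C_1$ yields $G_2+G_1^2\le CE$. By the parallelogram law,
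\[
|q^+-q^-|^2_{M(z)}=2(H^+)^2+2(H^-)^2-4(H^0)^2=G_1^2+G_2(H^++H^-+2H^0).
\]
Hence $Q^2\le CE=CQ^2/K$. This is false for large $K$, and the claim follows.

Now let $y=x+he$ with $|e|=1$. We may assume $h\le2$, since otherwise \eqref{semi} follows from the Lipschitz bound. The difference quotients $k(t)=(T(x+te)-T(x))/t$ satisfy
\[
k(2t)-k(t)=\frac{\mathcal D(x+te,te)}{2t}\le C\min\big(t^{1/2}+\eps^{1/2},\,t/\eps\big),\qquad t\le h/2.
\]
Sum over $t=2^{-j}h$, $j\geq1$, using the second bound when $t<\eps^{3/2}$. This gives $k(h)-\partial_eT(x)\le C(h^{1/2}+\eps^{1/2}|\log\eps|)$, which implies \eqref{semi}. Adding \eqref{semi} to the same inequality with $x$ and $y$ exchanged, we obtain
\begin{equation}\label{oneside}
\partial_eT(x+he)-\partial_eT(x)\le C(h+\eps)^\gamma\qquad(h>0,\ \ x,\,x+he\in B_2).
\end{equation}

3. Oscillation of the gradient. Let $\Theta_R(x)$ be the diameter of $\nabla T(B_R(x))$, and let $m$ be the diameter of $\nabla T(B_{3/2})$. We show that for $\eps\le R\le\frac14$
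\begin{equation}\label{osc}
\int_{B_1}\Theta_R^2\,dx\le CR^{2\gamma},\qquad\int_{B_1}\Theta_R^3\,dx\le CR\big(m^{3-1/\gamma}+R^{3\gamma-1}\big).
\end{equation}
For $|e|=1$ and $0<h\le2R$ let $I_{h,e}(x)=\partial_eT(x+he)-\partial_eT(x)$. Suppose $\lambda\ge C_2R^\gamma$, with $C_2$ so large that $I_{h,e}\le\lambda$ on $B_1$ by \eqref{oneside}. On a line in direction $e$, choose a maximal $2R$-separated family $t_1<\dots<t_N$ among the points of $B_1$ where $|I_{h,e}|>\lambda$. On each interval $[t_j,t_j+h]$ the function $\partial_eT$ decreases by more than $\lambda$. Across the gap up to $t_{j+1}$ it increases by at most $C(t_{j+1}-t_j)^\gamma$. If $N\ge1$, H\"older's inequality gives
\[
N\lambda\le2L+C\sum_{j<N}(t_{j+1}-t_j)^\gamma\le CN^{1-\gamma}.
\]
So $N\le C\lambda^{-1/\gamma}$, and the set in question has length at most $4RN$ on this line. By Fubini's theorem,
\[
|\{x\in B_1:|I_{h,e}(x)|>\lambda\}|\le C\min(1,R\lambda^{-1/\gamma}).
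\]
This is trivially true for $\lambda<C_2R^\gamma$ as well, and the set is empty for $\lambda\ge m$. Since $2<1/\gamma<3$, integration in $\lambda$ gives
\begin{equation}\label{incr}
\int_{B_1}|I_{h,e}|^2\,dx\le CR^{2\gamma},\qquad\int_{B_1}|I_{h,e}|^3\,dx\le CRm^{3-1/\gamma}.
\end{equation}

For $x\in B_1$ let $w(y)=T(y)-T(x)-\nabla T(x)\cdot(y-x)$. If $y\in B_R(x)$ and $|\xi|<R$, two applications of \eqref{semi} give $w(y+\xi)\le\nabla w(y)\cdot\xi+CR^{1+\gamma}$. Thus $(-\nabla w(y)\cdot\xi)_+\le|w(y+\xi)|+CR^{1+\gamma}$. Averaging in $\xi$ yields
\[
\Theta_R(x)\le CR^{-d-1}\int_{B_{2R}}|w(x+\xi)|\,d\xi+CR^\gamma .
\]
Since $w(x+\xi)=\int_0^{|\xi|}I_{h,\xi/|\xi|}(x)\,dh$, Minkowski's inequality and \eqref{incr} prove \eqref{osc}.

We also record that, with $\alpha=\|T-\ell\|_{L^\infty(B_2)}+\eps$,
\begin{equation}\label{m}
m\le C\min(1,\alpha^{\gamma/2}).
\end{equation}
Indeed, if $\alpha\le1$, take $h=\frac12\sqrt\alpha$ and apply \eqref{semi} at $x\in B_{3/2}$ with $|y-x|=h$. This gives $|\nabla(T-\ell)(x)|\le2\alpha/h+C(h+\eps)^\gamma$.

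4. The energy estimate. Since $f$ is bounded, we may assume $\eps$ so small that $R:=\eps^{9/10}\le\frac18$. First we show
\begin{equation}\label{fplus}
f\le C\eps^{\gamma/2}\quad\text{in }B_{3/2}.
\end{equation}
Let $\tau\le\eps$. Integrating along chords and using \eqref{oneside}, we see that the mean of $\partial_{ee}T$ over $B_\tau(x)$ is at most $C\eps^\gamma/\tau$ for every unit vector $e$. Take for $e$ the eigenvectors of $M(x)$. By \eqref{hyp} and \eqref{hess}, the mean of $f$ is at most $C(\eps^{1+\gamma}/\tau+\eps)$. As $f$ is $C/\eps$-Lipschitz, $\tau=\eps^{1+\gamma/2}$ gives \eqref{fplus}.

On $B_1$ define
\[
\bar f=f*\eta_R,\qquad P=\nabla T*\eta_R,\qquad v=T-T*\eta_R,\qquad F=\eps M:D^2v,
\]
\[
b=\frac{MP}{\max(H(\cdot,P),\frac12)},\qquad Z=R+\frac\eps R\Theta_R .
\]
Then $|\nabla v|\le\Theta_R$, $|DP|\le C\Theta_R/R$, $|b|+|F|\le C$ and $|Db|\le C(1+\Theta_R/R)$. By \eqref{hyp} and \eqref{hess}, we have $F=f-\eps M:DP+O(\eps)$ and $\bar f=\eps M:DP+O(R)$. Hence
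\begin{equation}\label{Z}
|F-f|+|\bar f|\le CZ .
\end{equation}
We claim that
\begin{equation}\label{comm}
|F-b\cdot\nabla v|\le C(\Theta_R^2+Z).
\end{equation}
Suppose first that $H(x,P(x))\ge\frac12$. Then
\[
0\le H(x,P(x)+q)-H(x,P(x))-b(x)\cdot q\le|q|_M^2\qquad\text{for all }q.
\]
So for $y\in B_R(x)$,
\[
f(y)=H(x,P(x))-1+b(x)\cdot(\nabla T(y)-P(x))+O(\Theta_R(x)^2+R).
\]
The linear term has mean zero with respect to $\eta_R(x-y)\,dy$. Subtracting the mean from the value at $y=x$ gives $f-\bar f=b\cdot\nabla v+O(\Theta_R^2+R)$ at $x$. Together with \eqref{Z} this is \eqref{comm}. If instead $H(x,P(x))<\frac12$, then $\bar f(x)\le-\frac12+C(\Theta_R(x)+R)$. By \eqref{Z} this forces $\Theta_R(x)+R\ge c$, and \eqref{comm} holds because its left side is bounded.

Let $\chi\in C_c^\infty(B_{1/2})$, with $0\le\chi\le1$ and $\chi=1$ on $B_{1/4}$. Two integrations by parts give the Rellich identity, with summation over repeated indices,
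\[
\int\chi\,(M:D^2v)\,b\cdot\nabla v
=\int\tfrac12\partial_l(\chi b_lM_{jk})\partial_jv\,\partial_kv-\partial_j(\chi b_lM_{jk})\partial_kv\,\partial_lv .
\]
Multiply \eqref{comm} by $\chi|F|$. This identity and Young's inequality give
\begin{equation}\label{F2}
\int\chi F^2\le C\int_{B_1}\Big(\eps\Theta_R^2+\frac\eps R\Theta_R^3+Z^2\Big)+C\int_{B_{1/2}}|F|\Theta_R^2 .
\end{equation}
In the last term, $|F|\le|f|+CZ$. Moreover $|f|=-f+2f_+$, and $\Theta_R(x)\le\Theta_{2R}(y)$ when $|x-y|\le R$. Therefore \eqref{fplus} and \eqref{Z} give
\[
\int_{B_{1/2}}|f|\Theta_R^2\le\int_{B_1}(|f|*\eta_R)\Theta_{2R}^2\le C\int_{B_1}(Z+\eps^{\gamma/2})\Theta_{2R}^2 .
\]
Each of $\eps$, $R$, $\eps^{\gamma/2}$ and $\eps^2/R^2$ is at most $\eps^{1/5}$. Combining \eqref{Z}, \eqref{F2} and \eqref{osc}, we arrive at
\begin{align*}
\int_{B_{1/4}}f^2&\le C\int_{B_1}\Big(\frac\eps R\Theta_{2R}^3+\eps^{1/5}\Theta_{2R}^2+R^2\Big)\\
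&\le C\big(\eps m^{7/9}+\eps R^{7/20}+\eps^{1/5}R^{9/10}+R^2\big)\le C\eps\big(m^{7/9}+\eps^{1/100}\big).
\end{align*}
With \eqref{m} this proves \eqref{energy}.
\end{proof}

\subsection{The sharp orders}

\begin{proof}[Proof of Theorem \ref{main}(b)]
The gradient bound is part of \eqref{flat}. In particular $f$ is uniformly bounded. Let $4\eps\le r\le1$, and let $B_{5r}(x_0)$ lie in $\Omega$ or in a reflected chart at $\Gamma_N$. By \eqref{nondiv}, Proposition \ref{local} applies to $r^{-1}T(x_0+r\,\cdot)$, with viscosity $\eps/r$ and a fixed $L$. Thus for every affine $\ell$,
\begin{equation}\label{scaled}
\int_{B_{r/4}(x_0)}f^2\le C\eps r^{d-1}\Big(\frac{\|T-\ell\|_{L^\infty(B_{2r}(x_0))}+\eps}r\Big)^{1/100}.
\end{equation}

1. Upper bound. Fix a small $r_2>0$, and consider dyadic $r$ with $4\eps\le r\le r_2$. The shell $\{x\in\Omega:5r<\delta\le10r\}$ is covered by $Cr^{1-d}$ balls $B_{r/4}(x_0)$ with centres in the shell. Since $\rho\in C^{1,1}$, \eqref{flat} shows that $T$ is within $Cr^2$ of an affine function on $B_{2r}(x_0)$. By \eqref{scaled}, the integral of $f^2$ over the shell is at most
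\[
C\eps\,(r+\eps/r)^{1/100}.
\]
The sum of these bounds over all such $r$ is at most $C\eps$.

The layer $\{\delta\le40\eps\}$ has measure $O(\eps)$. The remaining part of $\bar\Omega$ stays a fixed distance from $\Gamma$, so it is covered by finitely many balls of fixed radius to which \eqref{scaled} applies. Hence $\int_\Omega f^2\le C\eps$. As $f$ is bounded, $\int_\Omega|f|^p\le C\eps$ for $p\ge2$.

2. Lower bound. Let $x_0$ minimize $T$ over $\Gamma_N$. Pass to a reflected chart and rescale by a fixed factor, independent of $\eps$, so that $x_0=0$ and Proposition \ref{local} applies. Let $0<h\le\frac12$ and $x=(x',0)$ with $|x'|\le h^2$. Since $\partial_dT(x)=0$, there is a tangential vector $\xi$ of length $h$ with $\nabla T(x)\cdot\xi=-h|\nabla T(x)|$. Minimality and \eqref{semi} give
\[
T(0)\le T(x+\xi)\le T(0)+Lh^2-h|\nabla T(x)|+Ch(h+\eps)^\gamma .
\]
For small fixed $h$ and small $\eps$ it follows that $|\nabla T(x)|_M\le\sigma/4$. By \eqref{cont}, $|\nabla T|_M\le\sigma/2$ on $\{|x'|\le h^2,\ 0<x_d<c\eps\}$. On this set $|f|\ge\sigma^2/4$ by \eqref{slope}. Hence $\|f\|_{L^p}\ge c\eps^{1/p}$.

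The bounds for $T$ now follow from \eqref{CZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
The upper bound is contained in (a). Since $u$ is acausal, there are $i$, $x_0\in\Gamma_i$ and $\kappa>0$ with $T_0(x_0)\le u_i-4\kappa$. Work in a chart centred at $x_0$. By Lemma \ref{gradient}, we can fix $r$ small and $A$ large so that, for $|y'|\le r$ and $A\eps<r$,
\[
T_0(y',r)\le u_i-3\kappa,\qquad\int_{A\eps}^r|\partial_dT(y',t)|\,dt\le C(r+e^{-cA})\le\kappa .
\]
By Lemma \ref{sites}, $T(y',r)\le u_i-2\kappa$ for small $\eps$. Since $T(y',0)=u_i$, we get $\int_0^{A\eps}|\partial_dT(y',t)|\,dt\ge\kappa$. So the integral of $|f|$ over $\{|y'|\le r,\ 0<y_d<A\eps\}$ is at least $c-C\eps$. This set has measure $O(\eps)$, and H\"older's inequality gives $\|f\|_{L^p}\ge c\eps^{-1+1/p}$. Now use \eqref{CZ}.
\end{proof}

\section{Well posedness of the linearized and adjoint state equation}

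From here on $\eps>0$ and $\beta\in[0,1]$ are arbitrary, $T=S(u)$, and constants may depend on $\eps$. For a nonsmooth equation, differentiability is tied to the size of the set on which the state meets the kink, see \cite{CCMW} for a semilinear example. In our case this set is always negligible.

\begin{lemma}\label{null}
We have $H(\cdot,\nabla T)>0$ almost everywhere.
\end{lemma}

\begin{proof}
Only $\beta=0$ needs proof. The field $M\nabla T$ lies in $H^1$, so its derivatives vanish almost everywhere on its zero set. On $\{\nabla T=0\}$ the equation therefore reads $0=1$ almost everywhere. Hence this set is null.
\end{proof}

Thus $b_u=M\nabla T/H(\cdot,\nabla T)$ is a well defined bounded field. Put
\[
B(v,\varphi)=\int_\Omega\eps M\nabla v\cdot\nabla\varphi+(b_u\cdot\nabla v)\varphi\,dx .
\]

\begin{proposition}\label{linadj}
For $h\in\R^n$ there is a unique $w\in H^1(\Omega)$ with $w|_{\Gamma_i}=h_i$ and $B(w,\cdot)=0$ on $V$. It satisfies $\|w\|_{W^{2,p}}\le C|h|$ for every finite $p$. For $z\in L^2(\Gamma_N)$ there is a unique $\varphi\in V$ with
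\begin{equation}\label{adjoint}
B(v,\varphi)=\int_{\Gamma_N}(T-z)v\,ds\qquad\text{for all }v\in V.
\end{equation}
\end{proposition}

\begin{proof}
The first part follows from Lemma \ref{linear}. The operator $V\to V^*$ defined by $B$ is an injective compact perturbation of a coercive one. So it is an isomorphism, and so is its adjoint.
\end{proof}

\section{Derivative of $J$}

Let $g_i$ be a smooth function that equals $1$ near $\Gamma_i$ and $0$ near the rest of $\partial\Omega$.

\begin{theorem}\label{diff}
For all $\eps>0$, $\beta\in[0,1]$ and $2\le p<\infty$, the map $S\colon\R^n\to W^{2,p}(\Omega)$ is continuously differentiable, and $S'(u)h$ is the function $w$ of Proposition \ref{linadj}. With $\varphi$ from \eqref{adjoint},
\[
\partial_iJ(u)=-\int_\Omega(\eps M\nabla\varphi+\varphi\,b_u)\cdot\nabla g_i\,dx .
\]
\end{theorem}

This is the weak form of the flux $-\int_{\Gamma_i}\eps M\nabla\varphi\cdot\nu\,ds$ found in \cite{KT} for $\beta>0$ and large $\eps$.

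\begin{proof}
By \eqref{secant}, $w_h=S(u+h)-S(u)$ solves the linear problem with drift $\tilde b_h=b[\nabla S(u+h),\nabla S(u)]$ in place of $b_u$. Lemma \ref{linear} gives $\|\nabla w_h\|_{L^\infty}\le C|h|$. By Lemma \ref{null} and dominated convergence, both $\tilde b_h$ and $b_{u+h}$ tend to $b_u$ in $L^p$ as $h\to0$.

The difference $w_h-w$ solves the problem with drift $b_u$, zero boundary data and right side $(b_u-\tilde b_h)\cdot\nabla w_h$. Hence $\|w_h-w\|_{W^{2,p}}=o(|h|)$. In the same way $\|S'(u+h)-S'(u)\|\le C\|b_{u+h}-b_u\|_{L^p}\to0$.

Finally, take $v=S'(u)e_i-g_i$ in \eqref{adjoint}. This gives $\partial_iJ(u)=B(v,\varphi)=-B(g_i,\varphi)$.
\end{proof}

\section{Stability and the Levenberg Marquardt matrix}

The method of \cite{KT} uses the matrix $\mathcal H(u)$ with entries $\int_{\Gamma_N}\partial_iS(u)\,\partial_jS(u)\,ds$. It is shown there, by unique continuation, to be positive definite. Applied to all bounded drifts at once, the same idea gives a global statement.

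\begin{proposition}
Let $\eps>0$, and let $\Sigma\subset\Gamma_N$ be nonempty and relatively open. There is $c>0$ such that for all $\beta\in[0,1]$ and $u,\tilde u\in\R^n$,
\[
\|S(u)-S(\tilde u)\|_{L^2(\Sigma)}\ge c|u-\tilde u|,\qquad\mathcal H(u)\ge c^2I .
\]
\end{proposition}

\begin{proof}
Both $S(u)-S(\tilde u)$ and $S'(u)h$ solve the problem of Lemma \ref{linear} with $g=0$ and $\|b\|_{L^\infty}\le\eps^{-1}\|M\|_\infty^{1/2}$. It suffices to bound $\|w\|_{L^2(\Sigma)}$ from below for all such solutions whose Dirichlet data form a unit vector.

If there were no positive bound, the compactness argument of Lemma \ref{linear} would produce one such solution with $w=0$ on $\Sigma$. By the Neumann condition, also $\nabla w=0$ on $\Sigma$. Extend $w$ by zero, and $M$ as a Lipschitz matrix, across a piece of $\Sigma$. We obtain an $H^2$ function on a connected open set that satisfies $|M:D^2w|\le C|\nabla w|$ and vanishes on an open subset. Such a function vanishes identically \cite[Theorem 17.2.6]{Ho}. This contradicts the Dirichlet data.
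\end{proof}

\end{document}
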